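\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\B}{$\mathcal{B}$}
\newcommand{\W}{$\mathcal{W}$}

\title{Individual-based stability in \B-hedonic games with ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \B-hedonic game, a player ranks coalitions first by their best other member and then by their size. Aziz, Harrenstein, and Pyrga showed that the existence of a Nash stable partition can be decided in linear time if no player has two favorites, and left the general case open. We show that the general problem is NP-complete, even if the graph linking each player to his favorites is a path. We also classify its complexity under all bounds on the in-degree, out-degree, and depth of this graph. If $t$ of the $n$ players have several favorites, we solve the problem in time $2^{O(t)}n$ after reading the input, and the exponent is optimal up to a constant factor under the Exponential Time Hypothesis. Finally, we strengthen their theorem on individual stability. Every \B-hedonic game has a partition, computable in linear time, that is strongly individually stable against groups of at most two players. For groups of three, such a partition need not exist.
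\end{abstract}

\section{Introduction}

When agents divide themselves into groups, a basic question is whether they can do so in a way that gives nobody a reason to move. \emph{Hedonic games} \cite{DrGr80,BKS01,BoJa02} formalize this question for players who care only about the composition of their own group. The most direct answers are given by \emph{Nash stability (NS)}, where a player may join any coalition, and \emph{individual stability (IS)}, where he needs the consent of its members.

A ranking of all coalitions is too long to write down, so one usually derives it from a ranking of the players. Cechl\'arov\'a and Romero-Medina \cite{CeRo01} proposed two ways of doing this. Under \W-preferences a coalition is judged by its worst member. Under \B-preferences it is judged by its best member, and of two coalitions with equally good best members the smaller is preferred.

Hajdukov\'a \cite{Hajd06} asked for the complexity of individual-based stability in these games, and Aziz, Harrenstein, and Pyrga \cite{AHP11} answered most of her question. They obtained hardness results for games in which one unacceptable member spoils a coalition. For \B-hedonic games they obtained two linear-time algorithms. The first always finds an IS partition. The second decides whether an NS partition exists, provided that no player has more than one favorite. Two cases remained open. One of them, IS for strict \W-preferences, was settled by Peters and Elkind \cite{PeEl15}. The other is NS for \B-preferences with ties, and to our knowledge it has been open since. We settle this case and strengthen both algorithmic theorems.

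\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Concept & Restriction & Result\\
\midrule
NS & no player has two favorites & linear time \cite{AHP11}\\
NS & $t$ players have several favorites & $2^{O(t)}n$ (Th.~\ref{th:fpt})\\
NS & in-degree, out-degree, or depth at most 1 & in P (Prop.~\ref{prop:easy})\\
NS & in-degree, out-degree, and depth at most 2 & NP-complete (Th.~\ref{th:degree})\\
NS & a path with one loner & NP-complete (Th.~\ref{th:path})\\
\midrule
IS & none & exists, linear time \cite{AHP11}\\
2-SIS & none & exists, linear time (Th.~\ref{th:sis})\\
2-SIS \& PO & none & exists (Th.~\ref{th:sis})\\
3-SIS & none & may not exist (Ex.~\ref{ex:three})\\
\bottomrule
\end{tabular}
\caption{Stability in \B-hedonic games. Degrees, depth, and paths refer to the favorite graph, and the bound $2^{O(t)}n$ assumes that this graph is given. All terms are defined in Section~\ref{sec:prelim}.}
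\label{table}
\end{table}

\paragraph{Contributions}
Nash stability in a \B-hedonic game turns out to depend only on the \emph{favorite graph}, which has an arc from each player to each of his favorites. We prove that deciding whether an NS partition exists is NP-complete even if this graph is a path and only one player likes nobody. We then consider bounds on the in-degree, the out-degree, and the depth of the graph. The problem is in P if one of the three is at most one, and it is NP-complete if all three may be two.

On the positive side, we solve the problem in time $2^{O(t)}n$ from the favorite graph, where $t$ is the number of players with several favorites. The algorithm of \cite{AHP11} covers $t=0$. Ours is linear for each fixed $t$ and polynomial for $t=O(\log n)$. The Exponential Time Hypothesis (ETH) rules out time $2^{o(t)}n^{O(1)}$.

We also show that every \B-hedonic game has a partition that withstands, in the sense of strong individual stability, all deviations by one or two players. Such a partition can be found in linear time. There is also a Pareto optimal one, for which we claim only existence. Two cannot be replaced by three. Table~\ref{table} collects the results.

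Our reductions work even if all players find each other acceptable. They rely on the preference for small coalitions, which lets a single player who likes nobody impose size limits on coalitions far away from him. This cause of intractability differs from the ones identified in \cite{AHP11,PeEl15}.

\section{Related work}

For \B-hedonic games with strict preferences, a variant of the top trading cycle algorithm finds a strict core stable partition \cite{CeRo01}. These games are also top responsive \cite{AzBr12}. With ties the core can be empty, and deciding whether it is empty is intractable \cite{CeHa02}. Strong individual stability was introduced by Aziz and Brandl \cite{AzBr12}. It follows from strict core stability, so Theorem~\ref{th:sis} is of interest only in the presence of ties.

Aziz \cite{Aziz12} showed that NS is NP-complete for marriage games and transferred this to the B-hedonic games of \cite{AHP11}. Despite the similar name, these are different games: one unacceptable member makes a coalition unacceptable, and size plays no role. Peters and Elkind \cite{PeEl15} gave general conditions under which NS and IS are NP-complete. One of them requires a player to prefer being alone to being with one friend and one enemy. Under \B-preferences he prefers the latter whenever he likes the friend, so their theorem does not apply.

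Some of our tools are borrowed. \textsc{3-Partition} was used by Hanaka and Lampis \cite{HaLa22} to show hardness of NS for additively separable games on stars. The encoding of a formula in Theorem~\ref{th:degree} follows the hardness proof for graph balancing by Ebenlendr, Kr\v{c}\'al, and Sgall \cite{EKS14}; our part is to enforce its capacities through Nash stability. Perfect matchings were used to find NS outcomes of roommate games in \cite{Aziz12}. The procedure in Theorem~\ref{th:sis} combines the removal of singletons from \cite{AHP11} with the removal of top coalitions from \cite{BKS01,CeRo01}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{\B-hedonic games}
Let $N$ be a set of $n$ players. Each player $i$ has a complete and transitive preference relation $\succsim_i$ over $N$, given as a sorted list of indifference classes. The input therefore has $n^2$ entries. Player $i$ \emph{likes} $j$ if $j\succ_i i$, and finds $j$ \emph{unacceptable} if $i\succ_i j$.

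For a coalition $S\ni i$, let $b_i(S)$ be a player in $S\setminus\{i\}$ whom $i$ prefers most, with $b_i(\{i\})=i$. Preferences extend to coalitions by
\[
S\succ_i S' \iff b_i(S)\succ_i b_i(S'),\ \text{ or }\ b_i(S)\sim_i b_i(S')\text{ and }|S|<|S'|.
\]
We write $S\succsim_i S'$ if $S'\succ_i S$ fails. For a partition $\pi$ of $N$, the coalition containing $i$ is $\pi(i)$.

\paragraph{Stability concepts}
A partition $\pi$ is \emph{NS} if there are no $i\in N$ and $S\in\pi\cup\{\emptyset\}$ with $S\cup\{i\}\succ_i\pi(i)$. It is \emph{IS} if there are no such $i$ and $S$ with, in addition, $S\cup\{i\}\succsim_j S$ for all $j\in S$. It is \emph{Pareto optimal (PO)} if no partition is weakly better for all players and strictly better for one. A coalition $S$ \emph{blocks} $\pi$ if $S\succ_i\pi(i)$ for all $i\in S$.

Following \cite{AzBr12}, a non-empty set $H\subseteq N$ \emph{strongly individually blocks} $\pi$ if there is a partition $\pi'$ such that
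\begin{itemize}
\item two players outside $H$ are together in $\pi'$ if and only if they are together in $\pi$;
\item $\pi'(i)\succ_i\pi(i)$ for all $i\in H$; and
\item $\pi'(j)\succsim_j\pi(j)$ whenever $\pi'(j)$ meets $H$.
\end{itemize}
We call $\pi$ \emph{$k$-strongly individually stable ($k$-SIS)} if this holds for no $H$ with $|H|\le k$. Thus 1-SIS is IS, and a $k$-SIS partition has no blocking coalition of size at most $k$.

\paragraph{The favorite graph}
A \emph{favorite} of $i$ is a player whom $i$ likes and weakly prefers to every player. A player is a \emph{loner} if he has no favorite, that is, if he likes nobody. He is \emph{tied} if he has at least two favorites. The \emph{favorite graph} $G$ has vertex set $N$ and an arc $i\to j$ whenever $j$ is a favorite of $i$. Its \emph{depth} is the largest distance to the set of loners among the players who have a directed path to a loner, and is $0$ if there are no loners. A set of players is \emph{content} if each member has a favorite in the set.

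\begin{lemma}\label{lem:char}
A partition $\pi$ of a \B-hedonic game is NS if and only if
\begin{itemize}
\item[(a)] every loner is alone;
\item[(b)] every other coalition of $\pi$ is content; and
\item[(c)] $|\pi(i)|\le|\pi(j)|+1$ for every arc $i\to j$ of $G$.
\end{itemize}
\end{lemma}

\begin{proof}
A loner $i$ strictly prefers $\{i\}$ to every other coalition, so he has no profitable move exactly if he is alone. Let $i$ be any other player. If $\pi(i)$ contains none of his favorites, he gains by joining one. If it contains one, he gains from a move exactly if the new coalition also contains a favorite and is smaller. This happens exactly if $|\pi(j)|+1<|\pi(i)|$ for some favorite $j$.
\end{proof}

In particular, a player with exactly one favorite is with that favorite in every NS partition. The lemma also shows that deciding whether an NS partition exists is in NP.

Every directed graph without loops is a favorite graph, and our reductions specify only this graph. The rest of the preferences can be chosen freely. For example, each player may be indifferent between himself and all his non-favorites, so that nobody is unacceptable. Alternatively, all preferences may be strict apart from the ties among favorites.

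\section{\B-hedonic games: hardness of Nash stability}

By Lemma~\ref{lem:char}(c), coalition sizes grow by at most one with each step away from a loner. Our first reduction uses this to build bins of prescribed sizes. We say that $G$ \emph{is a path} if it becomes one when directions are ignored and opposite arcs are identified. No player then has more than two favorites.

\begin{theorem}\label{th:path}
Deciding whether a \B-hedonic game has an NS partition is NP-complete, even if the favorite graph is a path and there is exactly one loner.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Partition}. We are given $m=3k$ integers $a_1,\dots,a_m$, strictly between $B/4$ and $B/2$ and with sum $kB$. The question is whether they can be split into $k$ groups of sum $B$. This is NP-complete even if the numbers are written in unary \cite{GaJo79}. Put $K=m+1$ and $M=KB+k+2$.

A \emph{block} of size $\ell\ge2$ consists of players $x_1,\dots,x_\ell$ with arcs
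\[
x_1\rightleftarrows x_2\leftarrow x_3\leftarrow\dots\leftarrow x_\ell .
\]
We call $x_1$ its \emph{head} and $x_\ell$ its \emph{tail}. A block is content. No member other than the head will be given a further favorite, so in an NS partition each block lies within one coalition. The game has the following players.
\begin{itemize}
\item A loner $z$. We put $L_1=\{z\}$ and regard $z$ as its tail.
\item Blocks $L_2,\dots,L_M$, called \emph{rungs}. The $k$ rungs $L_s$ with $KB+2\le s\le M-1$ are \emph{short} and have size $s-KB$. Every other rung $L_s$ has size $s$.
\item For $j=1,\dots,m$, an \emph{item} block $I_j$ of size $Ka_j-1$, a \emph{connector} $c_j$, and a \emph{wall} block $W_j$ of size $M$. We put $W_0=L_M$.
\end{itemize}
We add an arc from the head of $L_s$ to the tail of $L_{s-1}$ for $2\le s\le M$. For $1\le j\le m$, we add an arc from the head of $I_j$ to the tail of $W_{j-1}$, and arcs from $c_j$ to the tail of $I_j$ and to the head of $W_j$. The resulting graph has polynomial size, and its only loner is $z$. It is a path running through
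\[
z,\ L_2,\dots,L_M,\ I_1,c_1,W_1,\ \dots,\ I_m,c_m,W_m .
\]

Suppose that the numbers can be split into $k$ groups of sum $B$. Assign one group to each short rung, and form a coalition from that rung and the sets $I_j\cup\{c_j\}$ for $a_j$ in the group. Let $z$, each other rung, and each wall be a coalition of its own. Conditions (a) and (b) of Lemma~\ref{lem:char} hold. The coalition containing $L_s$ has size exactly $s$, so (c) holds for the arcs from $L_s$ to $L_{s-1}$. Every other arc between different coalitions ends in some $W_j$ with $0\le j\le m$. The coalition of $W_j$ has the maximum size $M$, so (c) holds for these arcs too.

Conversely, let $\pi$ be NS, and let $n_s$ be the size of the coalition containing $L_s$. We have $n_1=1$, $n_s\le n_{s-1}+1$, and $n_M\ge M$. Hence $n_s=s$ for all $s$. In particular, $L_1,\dots,L_M$ lie in different coalitions.

The coalition of a short rung has fewer than $M$ members and so contains no wall. It therefore consists of the rung, the items $I_j$ for $j$ in some set $J$, and some number $\gamma$ of connectors. Counting its members gives
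\[
K\sum_{j\in J}a_j-|J|+\gamma=KB .
\]
So $K$ divides $\gamma-|J|$. As $|J|$ and $\gamma$ lie between $0$ and $m<K$, we get $\gamma=|J|$ and $\sum_{j\in J}a_j=B$. The $k$ short rungs thus give $k$ disjoint groups of sum $B$. These groups contain all the numbers, because the total is $kB$.
\end{proof}

Bounding the treewidth of the favorite graph therefore does not help. The games just constructed have large depth, but the next theorem shows that this is not needed for hardness. We use ETH in the following form: \textsc{3-Sat} with $m$ clauses cannot be solved in time $2^{o(m)}$ \cite{IPZ01}.

\begin{theorem}\label{th:degree}
Deciding whether a \B-hedonic game has an NS partition is NP-complete, even if the favorite graph has in-degree, out-degree, and depth at most two. Under ETH, this case cannot be solved in time $2^{o(n)}$.
\end{theorem}

\begin{proof}
We reduce from satisfiability of formulas $\varphi$ in which each clause has at most three literals and each literal occurs at most twice. Any \textsc{3-Sat} instance can be brought into this form with a linear increase in size \cite{Tove84}: replace the occurrences of each variable by new variables, and link these by a cycle of implications.

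The main idea is to build coalitions that have space for exactly two more players. A \emph{room} consists of fifteen players, with the following favorites:
\[
\begin{array}{llll}
z\colon \text{none}\\
a\colon z,a' & a'\colon a\\
r\colon a,u & u\colon u' & u'\colon u\\
v_1\colon u',v_2 & v_2\colon v_3 & v_3\colon v_4 & v_4\colon v_1\\
d_1\colon v_1,d_2\quad & d_2\colon d_3\quad & d_3\colon d_1\quad\\
e\colon e' & e'\colon e
\end{array}
\]
We call $d_1,d_2,d_3$ its \emph{doors} and $\{e,e'\}$ its \emph{spare pair}. We take one room for each literal and one for each clause, and add the following \emph{guests}.
\begin{itemize}
\item For each variable $p$, there are guests $x_p$ and $y_p$. The only favorite of $y_p$ is $x_p$. The favorites of $x_p$ are a door of room $p$ and a door of room $\neg p$.
\item For each occurrence of a literal $\lambda$ in a clause $X$, there is a guest whose favorites are a door of room $\lambda$ and a door of room $X$.
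\item For each clause $X$ with $\ell$ literals, there are $3-\ell$ \emph{residents}, each with a door of room $X$ as his only favorite.
\end{itemize}
At most three guests point to any room, and we let them use different doors. All in-degrees and out-degrees are then at most two. The only non-loners with a path to a loner are the copies of $a$, $a'$, and $r$, so the depth is two. The number of players is linear in the size of $\varphi$. Both claims therefore follow once we show that an NS partition exists exactly if $\varphi$ is satisfiable.

Let $\pi$ be NS and consider one room. By Lemma~\ref{lem:char}, $z$ is alone, $|\pi(a)|\le2$, and $a'\in\pi(a)$. Hence $\pi(a)=\{a,a'\}$. Player $r$ must then be with $u$, and $u$ is with $u'$, so $|\pi(u')|=|\pi(r)|\le3$. It follows that $|\pi(v_1)|\le4$ and $|\pi(d_1)|\le5$. The three doors are in one coalition, and we say that the other members of this coalition are \emph{in the room}. So at most two players are in each room.

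The guests $x_p$ and $y_p$ are together, in room $p$ or in room $\neg p$. Make $p$ false if they are in room $p$, and true otherwise. The room of each false literal is then filled by such a pair. Exactly three guests point to the room of a clause $X$, and one of them is not in it. He is not a resident, so he represents an occurrence of some literal $\lambda$ in $X$, and he must be in room $\lambda$. Hence $\lambda$ is true, and $\varphi$ is satisfied.

Conversely, take a satisfying valuation. For each room, form the coalitions $\{z\}$, $\{a,a'\}$, $\{r,u,u'\}$, $\{v_1,\dots,v_4\}$, and $\{d_1,d_2,d_3\}$. Add the guests to the door coalitions as follows.
\begin{itemize}
\item Guests $x_p$ and $y_p$ go to the room of whichever of $p$ and $\neg p$ is false.
\item The guest for an occurrence of $\lambda$ in $X$ goes to room $\lambda$ if $\lambda$ is true, and to room $X$ otherwise.
\item Residents go to the room of their clause.
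\end{itemize}
Each room receives at most two guests. If a room receives none, its spare pair joins the doors. Otherwise the spare pair forms a coalition of its own. Every door coalition now has size four or five.

Conditions (a) and (b) of Lemma~\ref{lem:char} hold. The arcs between different coalitions are the copies of $a\to z$, $r\to a$, $v_1\to u'$, and $d_1\to v_1$, together with arcs from one door coalition to another. All of them satisfy (c), so the partition is NS.
\end{proof}

None of the three bounds can be lowered.

\begin{proposition}\label{prop:easy}
If the favorite graph has in-degree at most one, out-degree at most one, or depth at most one, then one can find an NS partition, or determine that none exists, in polynomial time.
\end{proposition}

\begin{proof}
Out-degree at most one is the case solved in \cite[Theorem~5]{AHP11}. For the other two cases, let $E$ be the set of non-loners who have a path to a loner. We claim that an NS partition exists if and only if $E$ can be split into pairs of mutual favorites. This is a perfect matching problem, which is solvable in polynomial time \cite{Edmo65}.

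Given such pairs, leave the loners alone and put all remaining players, if any, into one coalition. No arc leaves this coalition, and all other coalitions have size at most two. By Lemma~\ref{lem:char} the partition is NS.

Conversely, consider an NS partition. By Lemma~\ref{lem:char}, each player with an arc to a loner is in a content coalition of size two. This is a pair of mutual favorites, and both belong to $E$. If the depth is at most one, these pairs cover $E$. If the in-degree is at most one, no arc enters any of these pairs from outside. Every path from a player of $E$ to a loner meets one of the pairs, so it must start in one. Again the pairs cover $E$.
\end{proof}

\begin{corollary}
Fix $\alpha,\beta,\delta\in\{1,2,\dots\}\cup\{\infty\}$, and consider the \B-hedonic games whose favorite graph has in-degree at most $\alpha$, out-degree at most $\beta$, and depth at most $\delta$. Deciding whether an NS partition exists is in P if $\min\{\alpha,\beta,\delta\}=1$, and is NP-complete otherwise.
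\end{corollary}

\section{\B-hedonic games: Nash stability with few tied players}

Let $T$ be the set of tied players, let $t=|T|$, and put $q=t+1$. Trying all choices of a favorite for each tied player could take about $n^t$ steps, and it would still leave the problem of adjusting the coalition sizes. We first show that only a small part of the partition has to be determined.

\begin{lemma}\label{lem:normal}
If an NS partition exists, then there is one that consists of
\begin{itemize}
\item the loners as singletons;
\item \emph{small} coalitions, of sizes between $2$ and $q$, with at most $q^2$ players in total; and
\item possibly one further coalition $R$, such that $|R|>q$ and no arc leaves $R$.
\end{itemize}
\end{lemma}

\begin{proof}
Take an NS partition. Call a coalition $S$ \emph{exposed} if there are distinct coalitions $S=S_0,S_1,\dots,S_\ell$ such that $S_\ell$ is the singleton of a loner and some arc goes from $S_h$ to $S_{h+1}$ for each $h<\ell$. An arc between different coalitions starts at a tied player. So there are at most $t$ exposed coalitions other than the loners, and $\ell\le t$. By Lemma~\ref{lem:char}(c), $|S|\le\ell+1\le q$.

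Merge all unexposed coalitions into one set $R$. No arc leaves $R$, and for an arc entering $R$ the size of the target coalition has not decreased. The new partition is therefore NS by Lemma~\ref{lem:char}. If $R$ is non-empty, it is content and has at least two members. If $2\le|R|\le q$, we count it among the small coalitions. There are then at most $q$ small coalitions, each of size at most $q$.
\end{proof}

Next we group the players who cannot be separated. Delete from $G$ all arcs that start at tied players, and call the weakly connected components of the remaining graph \emph{atoms}. In an NS partition, each atom lies within one coalition. If the atom of a loner contains another player, there is no NS partition, so we assume that this is not the case.

All out-degrees in the remaining graph are at most one. Hence each atom either has exactly one vertex of out-degree zero, or has none and contains a directed cycle. Apart from the loners, there are thus two kinds of atoms.
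\begin{itemize}
\item Each tied player $i$ lies in an \emph{open} atom $A_i$, which contains no other tied player. For $Y\subseteq T$ we write $A_Y=\bigcup_{i\in Y}A_i$.
\item A \emph{closed} atom $C$ contains no tied player. It is content, and no arc of $G$ leaves it. We write $\mathrm{In}(C)$ for the set of tied players who have a favorite in $C$.
\end{itemize}
A \emph{cell} is a content set of one of the following three types, where $C$ is a closed atom and $\emptyset\ne Y\subseteq T$:
\[
\text{(I)}\ \ C;\qquad\quad
\text{(II)}\ \ C\cup A_Y\ \text{ with }Y\cap\mathrm{In}(C)\ne\emptyset;\qquad\quad
\text{(III)}\ \ A_Y .
\]

\begin{lemma}\label{lem:cells}
In an NS partition, every coalition other than the singleton of a loner is a disjoint union of cells.
\end{lemma}

\begin{proof}
For each member of the coalition, keep one arc to a favorite inside the coalition. Each weak component of the resulting graph is content and is a union of atoms. All its out-degrees are one, so it has exactly one directed cycle and hence contains at most one closed atom. Suppose that it contains a closed atom $C$ and some other player. As no arc leaves $C$, one of the kept arcs enters $C$. This arc starts at a tied player of the component, who belongs to $\mathrm{In}(C)$.
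\end{proof}

The algorithm forms the small coalitions in order of size. Once a cell has been chosen, only its cardinality needs to be remembered. The cardinalities form a partition of an integer of size at most $q^2$, and there are only $2^{O(t)}$ such partitions.

\begin{theorem}\label{th:fpt}
Given the favorite graph of a \B-hedonic game with $n$ players, $t$ of whom are tied, one can find an NS partition, or determine that none exists, in time $2^{O(t)}n$. Under ETH, no algorithm does so in time $2^{o(t)}n^{O(1)}$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{th:degree}, since $t\le n$. For the algorithm we may assume $t\ge1$, by \cite[Theorem~5]{AHP11}. We describe a nondeterministic procedure with few states, and then search its state graph.

\emph{The procedure.} It has rounds $s=2,\dots,q$, and round $s$ forms the small coalitions of size $s$. Along the way it guesses sets
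\[
X_2\subseteq X_3\subseteq\dots\subseteq X_q=X_{q+1}\subseteq T .
\]
The set $X_s$ is meant to consist of the tied players in small coalitions of size at most $s$. We put $X_1=\emptyset$. A closed atom $C$ is \emph{released} in the first round $s$, if any, in which $\mathrm{In}(C)\subseteq X_{s+1}$.

The procedure maintains a set $Z\subseteq T$, a counter $w$, and three multisets of integers called $\mathit{Now}$, $\mathit{Next}$, and $\mathit{Pool}$. Initially $w=0$ and the others are empty. To \emph{select} a cell into one of the multisets means to insert its size there, to add its size to $w$, and to add its tied players to $Z$. This is permitted only if the cell is disjoint from $Z$ and $w$ stays at most $q^2$.

The procedure begins by guessing a set $X_2$ that contains all tied players with an arc to a loner. Round $s$ has the following steps, and a run fails if it cannot complete one of them.
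\begin{enumerate}
\item Guess $X_{s+1}\supseteq X_s$, with $X_{s+1}=X_s$ if $s=q$. It must contain every tied player who has a favorite in $A_{X_s}$.
\item Scan the closed atoms in a fixed order. For each $C$ released in this round, do one of the following:
\begin{itemize}
\item skip it;
\item select $C$ into $\mathit{Pool}$;
\item select a type (II) cell $C\cup A_Y$ with $Y\subseteq X_s$ into $\mathit{Now}$;
\item select a type (II) cell $C\cup A_Y$ with $Y\subseteq X_{s+1}\setminus X_s$ into $\mathit{Next}$.
\end{itemize}
\item Select type (III) cells $A_Y$ with $Y\subseteq X_s$ into $\mathit{Now}$, until $X_s\subseteq Z$.
\item Any number of times, delete from $\mathit{Now}$ and $\mathit{Pool}$ a collection of entries with total exactly $s$. At the end $\mathit{Now}$ must be empty. Then move all entries of $\mathit{Next}$ to $\mathit{Now}$.
\end{enumerate}
After round $q$, the procedure accepts if $\mathit{Pool}$ is empty and the number of non-loners minus $w$ is either zero or greater than $q$. Nothing is selected into $\mathit{Next}$ in round $q$, so all three multisets are then empty.

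\emph{An accepting run yields an NS partition.} Attach to each entry the cell that produced it. The selected cells are pairwise disjoint, because each closed atom is released at most once and $Z$ prevents the reuse of open atoms. For each deletion in step~4 of round $s$, unite the corresponding cells. This gives a content coalition of size $s$, which we call small. Leave the loners alone, and let $R$ be the set of all remaining players. Then $R$ is a union of atoms, and it is empty or has more than $q$ members.

At the end of round $s$ we have $X_s\subseteq Z\subseteq X_{s+1}$. So a player of $X_s\setminus X_{s-1}$ is selected either into $\mathit{Next}$ in round $s-1$ or into $\mathit{Now}$ in round $s$. In both cases he ends up in a coalition of size $s$. The tied players outside $X_q$ are in $R$. A selected closed atom that was released in round $s'$ ends up in a coalition of size at least $s'$.

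Consider an arc $i\to j$ between different coalitions. Then $i$ is tied, and there are three cases.
\begin{itemize}
\item Player $j$ is a loner. Then $i\in X_2$, so $i$ is in a small coalition of size two.
\item Player $j$ is in a small coalition of size $s$. If $j$ is in an open atom, then $j\in A_{X_s}$, and $i\in X_{s+1}$ by step~1. If $j$ is in a closed atom $C$, then $C$ was released in a round $s'\le s$, and $i\in\mathrm{In}(C)\subseteq X_{s'+1}\subseteq X_{s+1}$. In both cases $i$ is in a small coalition of size at most $s+1$.
\item Player $j$ is in $R$. Then $i$ is in a small coalition, whose size is at most $q<|R|$.
\end{itemize}
So Lemma~\ref{lem:char}(c) holds. The cases also show that no arc leaves $R$. As $R$ contains no loner, it is content. Hence the partition is NS.

\emph{An NS partition yields an accepting run.} Take a partition as in Lemma~\ref{lem:normal}, and split its small coalitions into cells by Lemma~\ref{lem:cells}. Let $X_s$ be the set of tied players in small coalitions of size at most $s$. By Lemma~\ref{lem:char}(c), and because no arc leaves $R$, the following holds:
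\begin{quote}
$(*)$\quad A tied player with a favorite outside $R$, in a coalition of size at most $s\le q$, belongs to $X_{s+1}$.
\end{quote}
In particular, the sets $X_s$ are valid guesses.

Consider a cell in a small coalition of size $s$. If it has type (III), select it in step~3 of round $s$. Otherwise let $C$ be its closed atom. By $(*)$ we have $\mathrm{In}(C)\subseteq X_{s+1}$, so $C$ is released in some round $s'\le s$. If the cell has type (I), select it into $\mathit{Pool}$ in round $s'$.

If the cell has type (II), it contains a player of $\mathrm{In}(C)\subseteq X_{s'+1}$. This player is in a coalition of size $s$, so $s\le s'+1$. The tied players of the cell lie in $X_s\setminus X_{s-1}$. We can therefore select the cell in round $s'$, into $\mathit{Now}$ if $s=s'$ and into $\mathit{Next}$ if $s=s'+1$. All closed atoms in $R$ are skipped.

When step~4 of round $s$ begins, $\mathit{Now}$ holds exactly the sizes of the type (II) and (III) cells of the small coalitions of size $s$. The sizes of their type (I) cells are in $\mathit{Pool}$. Make one deletion for each of these coalitions. By Lemma~\ref{lem:normal}, $w$ never exceeds $q^2$ and the final test succeeds.

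\emph{Running time.} The graph $G$ has at most $qn$ arcs. In time $q^{O(1)}n$ we compute the atoms, their sizes, the sets $\mathrm{In}(C)$, and the arcs among open atoms and from them to loners. After this, testing whether $A_Y$ or $C\cup A_Y$ is a cell takes time polynomial in $q$.

A state consists of the round, the step, the position in the scan, the sets $X_s$, $X_{s+1}$, and $Z$, the counter, and the three multisets. Earlier sets $X_{s'}$ are not needed, since $C$ is released in round $s$ exactly if $\mathrm{In}(C)\subseteq X_{s+1}$ and either $s=2$ or $\mathrm{In}(C)\not\subseteq X_s$.

Each multiset consists of positive integers with sum at most $q^2$. An integer $m\ge1$ has fewer than $e^{\pi\sqrt{2m/3}}$ partitions \cite[Theorem~14.5]{Apos76}, so there are $2^{O(q)}$ such multisets. Hence there are $2^{O(t)}n$ states. A transition makes a single guess, skip, selection, or deletion, or passes to the next atom or step. The successors of a state can thus be listed in time $2^{O(t)}$. A search of the state graph finds an accepting run, if there is one, in time $2^{O(t)}n$. The partition is read off from the run as above.
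\end{proof}

\section{\B-hedonic games: individual stability for pairs}

An IS partition exists in every \B-hedonic game \cite[Theorem~7]{AHP11}. We show that one can also exclude all coordinated deviations by two players. They may form a new coalition, join the same or different coalitions, or take each other's places.

\begin{theorem}\label{th:sis}
Every \B-hedonic game has a 2-SIS partition, and one can be computed in time $O(n^2)$, which is linear in the input. Every \B-hedonic game also has a partition that is both 2-SIS and PO.
\end{theorem}

\begin{proof}
Call $j$ a \emph{favorite of $i$ in $R$} if $j\in R$, $i$ likes $j$, and $i$ weakly prefers $j$ to every member of $R$. Start with $R=N$. As long as possible, remove from $R$ one of the following, and make it a coalition:
\begin{itemize}
\item a player who likes nobody in $R$; or
\item two players who are favorites of each other in $R$.
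\end{itemize}
The set $R^*$ that remains forms the last coalition, if it is non-empty. Call the resulting partition $\pi_0$.

To run this in time $O(n^2)$, maintain each player's set of favorites in $R$, and move down his list when the set becomes empty. When $j$ becomes a favorite of $i$, check whether $i$ is a favorite of $j$. Keep the removable players and pairs in a queue; they stay removable as long as their members are in $R$. Each ordered pair of players is handled a constant number of times.

Let $\pi$ be either $\pi_0$ or a PO partition that every player weakly prefers to $\pi_0$. One of the latter kind exists, since a sequence of Pareto improvements is finite. We show that $\pi$ is 2-SIS.

Let $R_i$ be the value of $R$ just before the coalition $\pi_0(i)$ is formed. The following two facts hold for $\pi_0$ by construction, and hence also for $\pi$.
\begin{itemize}
\item[(F1)] $b_i(\pi(i))\succsim_i j$ for all $i\in N$ and $j\in R_i$.
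\item[(F2)] If $i\notin R^*$, then $\pi(i)\succsim_i S$ for all $S$ with $i\in S\subseteq R_i$.
\end{itemize}
Suppose that a set $H$ with $|H|\le2$ strongly individually blocks $\pi$, by means of $\pi'$. Let $S$ be a coalition of $\pi'$ that meets $H$. Call $i\in S$ \emph{earliest} if $S\subseteq R_i$. The sets $R_i$ are nested, so an earliest member exists.

We claim that some earliest member of $S$ lies outside $H$. Suppose not. Then an earliest member strictly prefers $S$ to his coalition in $\pi$, so he belongs to $R^*$ by (F2). Hence $S\subseteq R^*$. All members of $S$ are then earliest, so $S\subseteq H$. Each of them likes somebody in $R^*$ and is better off in $S$ than in $\pi$. By (F1), $S$ must contain one of his favorites in $R^*$. As $|S|\le2$, the set $S$ is a pair of mutual favorites in $R^*$. The procedure would have removed such a pair, and this proves the claim.

Let $i\notin H$ be an earliest member of $S$. We have $S\succsim_i\pi(i)$, while $b_i(\pi(i))\succsim_i b_i(S)$ by (F1). Therefore $|S|\le|\pi(i)|$.

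For each $P\in\pi$ with $P\not\subseteq H$, let $P'$ be the coalition of $\pi'$ with $P'\setminus H=P\setminus H$. By the claim, every coalition of $\pi'$ has this form. We have $|P'|\le|P|$: this was just shown if $P'$ meets $H$, and otherwise $P'\subseteq P$. The sizes of the coalitions sum to $n$ in both partitions. It follows that no coalition of $\pi$ is contained in $H$, and that $|P'|=|P|$ for all $P\in\pi$.

In particular, every coalition of $\pi'$ that avoids $H$ is a coalition of $\pi$. So all players weakly prefer $\pi'$ to $\pi$, and those in $H$ strictly prefer it. This is a contradiction if $\pi$ is PO.

If $\pi=\pi_0$, let $P$ be the first coalition formed by the procedure for which $P'\ne P$. Since $|P'|=|P|$, there is a player $h\in P\cap H$. All earlier coalitions are unchanged, so $\pi'(h)\subseteq R_h$. As $h$ strictly improves, (F2) gives $P=R^*$. But then all coalitions other than $P$ are unchanged, and so $P'=P$, a contradiction.
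\end{proof}

It is known that the core can be empty when ties are allowed \cite{CeHa02}. The next example shows that coalitions of size at most three can already block every partition, so Theorem~\ref{th:sis} does not extend to 3-SIS.

\begin{example}\label{ex:three}
Let $N=\{1,2,3,4\}$, with
\[
2\succ_1 4\succ_1 1,\qquad 3\succ_2 2,\qquad 1\sim_3 4\succ_3 3,\qquad 1\succ_4 3\succ_4 4,
\]
where unlisted players are unacceptable. If a player is in a non-singleton coalition in which he likes nobody, he blocks on his own. The other non-singleton coalitions are $\{1,4\}$, $\{3,4\}$, $\{1,2,3\}$, $\{1,3,4\}$, $\{2,3,4\}$, and $N$. Any two of them intersect, so it remains to consider partitions in which at most one of them forms and all other players are alone.
\begin{itemize}
\item If $\{3,4\}$ or $\{1,3,4\}$ forms, then $\{1,4\}$ blocks.
\item If $\{1,2,3\}$ or $\{2,3,4\}$ forms, then $\{3,4\}$ blocks.
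\item If $\{1,4\}$ or $N$ forms, or if everybody is alone, then $\{1,2,3\}$ blocks.
\end{itemize}
Hence the game has no 3-SIS partition.
\end{example}

\section{Conclusions}

We have shown that deciding whether a \B-hedonic game has an NS partition is NP-complete. Together with the result of Peters and Elkind \cite{PeEl15}, this completes the complexity table of Aziz, Harrenstein, and Pyrga \cite{AHP11}. Hardness arises without unacceptable players and on very simple favorite graphs, but it needs many tied players: the problem can be solved in time exponential only in their number, and under ETH this dependence cannot be made subexponential. For deviations that require consent, a stable partition is guaranteed against groups of two players and not against groups of three.

We leave open whether the NS problem has a kernel of size polynomial in the number of tied players. It would also be interesting to find restrictions on ties under which $k$-SIS partitions exist for $k\ge3$.

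\end{document}
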